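# How Far Can Stochastic Mixtures Improve on Sampling? Sharp Limits for Target-Independent Base Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling and variational inference can be connected by averaging $T$ components $q$, drawn independently with weight $\exp(-\lambda\,\mathrm{KL}(q\|p))$ relative to a base measure. Lange et al. derive one base measure from the Fisher information, and Domke proposes another. We ask how well any such rule can do. The target $p$ ranges over a suitable finite-dimensional family of arbitrarily small smooth perturbations of a density $p_0$ on $\mathbb R^n$, with $n$ fixed. The components, the base measure and $\lambda$ may be tuned to $T$ and to this family, but not to the individual target.

For bounded $\lambda$, we prove that the worst-case expected KL error is at least of order
$$\operatorname{dist}(\lambda,\{1,2,\dots\})^2+T^{-4/(n+4)}.$$
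The bound $T^{-4/(n+4)}$ holds uniformly over all $\lambda>0$ whenever single components cannot approximate $p_0$ weakly. If $p_0$ has all moments and $\log p_0$ has bounded Hessian, explicit rules built from Gaussians attain both orders. If in addition $p_0$ is not Gaussian, the Fisher rule with diagonal Gaussians has worst-case error at least of order $(\log T)^{-2}$. Changing its base measure therefore improves a logarithmic rate to that of second-order kernel density estimation, and no Gaussian rule of this form goes further.

## 1 Introduction

We consider the problem of approximating a density $p$ that is known up to normalization. Sampling returns random points, which have no asymptotic bias but fluctuate from run to run. Variational inference (VI) returns one member of a simple family, which is stable but usually biased.

Lange et al. (2022) connect the two by sampling the parameters $\theta$ of a variational family $q_\theta$ and averaging the resulting components. They replace the mutual information between $x$ and $\theta$ by an approximation involving the Fisher information $\mathcal F$, and obtain the mixing density
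$$\psi(\theta)\propto|\mathcal F(\theta)|^{1/2}\exp\big(-\lambda\,\mathrm{KL}(q_\theta\|p)\big).\tag{1}$$
With diagonal Gaussian components, this behaves like sampling at $\lambda=1$ and like VI as $\lambda\to\infty$. Their analysis concerns the sign of the derivative of the error at these two ends. They suggest other component families, other approximations to mutual information, and schedules for $\lambda$ as ways to improve the method. Domke (2017) had earlier derived a rule of the same form with a different first factor, and also left the best choice of that factor open.

Our aim is to find out how much these choices can gain. We allow any base measure in place of $|\mathcal F|^{1/2}$, any component family, and any dependence of both on the number $T$ of components. We keep the feature that makes (1) easy to use: the target enters only through $\mathrm{KL}(q_\theta\|p)$.

This feature turns out to be very restrictive. If $\lambda$ stays bounded and the bias vanishes near some target, then $\lambda$ must approach an integer $k$, and each component must approach the empirical distribution of $k$ exact samples. A quantitative form of this statement gives a lower bound of order $T^{-4/(n+4)}$ on the local worst-case error. The bound applies even to a parametric family of analytic targets on which unrestricted stochastic mixtures have error $O(1/T)$.

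Section 2 defines the rules and the error criterion. Section 3 explains why small bias forces sampling. Section 4 gives a base measure with the optimal rate, and Section 5 gives the lower bounds. Section 6 discusses related work and limitations. All proofs are in Appendix A.

## 2 Setup and Notation

We write $\nu[f]=\int f\,d\nu$ and $\mathbb N=\{1,2,\dots\}$. The standard normal density is $\varphi$, and $\mathcal H$ denotes differential entropy.

**Definition 1 (Gibbs rule).** A *Gibbs rule* consists of a measurable family of probability densities $q_\theta$ on $\mathbb R^n$, a $\sigma$-finite base measure $\pi(d\theta)$, and a number $\lambda>0$. It assigns to a target $p$ the mixing distribution
$$\psi(d\theta)\propto\exp\big(-\lambda\,\mathrm{KL}(q_\theta\|p)\big)\,\pi(d\theta).\tag{2}$$

Equation (1) is a Gibbs rule. So is equation (13) of Domke (2017), with $\pi(d\theta)=r(\theta)e^{\mathcal H[q_\theta]}d\theta$ and $\lambda=1/\beta$. More generally, any approximation to mutual information of the form $\mathcal H[\psi]+\mathbb E_\psi[u(\theta)]$, used in the objective of Lange et al., leads to (2) with $\pi(d\theta)=e^{u(\theta)}d\theta$.

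**Error.** Draw $\theta_1,\dots,\theta_T$ independently from $\psi$. Let $m_T=T^{-1}\sum_t q_{\theta_t}$ and $m=\mathbb E_\psi q_\theta$. We use the KL error of Lange et al. and their decomposition
$$\mathrm{Err}_T(p)=\mathbb E\,\mathrm{KL}(m_T\|p)=\underbrace{\mathrm{KL}(m\|p)}_{\mathrm{Bias}(p)}+\underbrace{\mathbb E\,\mathrm{KL}(m_T\|m)}_{\mathrm{Var}_T(p)}.$$
If (2) cannot be normalized, we set the bias and the error to $+\infty$.

**Targets.** A base measure can be built around one known target, so we test each rule on a small neighborhood. Fix a density $p_0$. For $\|g\|_\infty\le1/2$, put
$$p_g=\frac{(1+g)\,p_0}{1+p_0[g]}.$$
Let $G$ be a finite-dimensional space of smooth functions that are bounded together with their first two derivatives. For $0<\rho\le1/2$, define
$$\mathcal P(G,\rho)=\{p_g:\ g\in G,\ \|g\|_\infty\le\rho\}.$$
The main example is $G_D$, the real trigonometric polynomials with frequencies in $\{-D,\dots,D\}^n$.

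A rule may depend on $T,p_0,G$ and $\rho$, but the same rule is used for every target in $\mathcal P(G,\rho)$. We write
$$B=\sup_{p\in\mathcal P(G,\rho)}\mathrm{Bias}(p),\qquad E_T=\sup_{p\in\mathcal P(G,\rho)}\mathrm{Err}_T(p).$$

A density $p$ is **regular** if all its moments are finite and $\log p$ is twice continuously differentiable with bounded Hessian.

## 3 Conceptual Framework

### 3.1 Small bias determines the law of the components

Let $\psi_g$ and $m_g$ denote the mixing distribution and infinite mixture for $p_g$. Changing the target tilts the mixing distribution:
$$\psi_g(d\theta)=\frac{e^{\lambda q_\theta[\log(1+g)]}}{A(g)}\,\psi_0(d\theta),\qquad A(g)=\mathbb E_{\psi_0}e^{\lambda q_\theta[\log(1+g)]}.\tag{3}$$
The derivatives of $\log A$ are expectations under $m_g$. If $m_g\approx p_g$ throughout a neighborhood, integrating these derivatives gives
$$A(g)\approx(1+p_0[g])^\lambda.\tag{4}$$
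The left side is the Laplace functional of the random measure $\lambda q_\theta$. For integer $\lambda$, the right side is the Laplace functional of $\lambda$ independent points from $p_0$. Thus controlling the mean of the components for nearby targets controls their whole distribution at $p_0$.

### 3.2 Counting the clusters in a component

Regard points as elements of the torus $(\mathbb R/2\pi\mathbb Z)^n$, with the metric
$$d(x,x')^2=\frac1n\sum_{j=1}^n\sin^2\frac{x^{(j)}-x'^{(j)}}2\ \le 1.$$
Define
$$H_r(x_1,\dots,x_r)=\prod_{i<j}d(x_i,x_j)^2,\qquad V_r(\nu)=\nu^{\otimes r}[H_r]\in[0,1],$$
with $H_1=1$. Then $V_r(\nu)=0$ exactly when $\nu$ occupies fewer than $r$ points of the torus.

Applying a suitable differential operator to (4) shows that, up to bounded positive factors and an error controlled by the bias, $\lambda^r\,\mathbb E V_r(q_\theta)$ equals the falling factorial
$$(\lambda)_r=\lambda(\lambda-1)\cdots(\lambda-r+1).$$
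If $\lambda$ is not an integer, one of these factorials is negative, so the bias cannot be small. If $\lambda=k$, then $(\lambda)_{k+1}=0$, so the components must concentrate near $k$ points. The limiting form of this argument is a converse to the observation of Lange et al. that their rule reduces to sampling at $\lambda=1$.

**Theorem 1 (Vanishing bias forces sampling).** *Let $p_0$ be any density. Take a sequence of Gibbs rules, normalizable at $p_0$, with $\lambda_i\to\lambda\in(0,\infty)$. Suppose that for every continuous $g$ with $\|g\|_\infty\le1/2$, their infinite mixtures for $p_g$ converge weakly to $p_g$. Then $\lambda\in\mathbb N$. At the target $p_0$, for all bounded continuous $f_1,\dots,f_J$,*
$$\big(q_\theta[f_j]\big)_{j\le J}\ \longrightarrow\ \Big(\frac1\lambda\sum_{l=1}^{\lambda}f_j(x_l)\Big)_{j\le J}$$
*in distribution, where the $x_l$ are independent draws from $p_0$. If the components are Gaussian, then $\lambda=1$.*

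In particular, for each $T$, the variance of $m_T[f]$ tends to $\operatorname{Var}_{p_0}(f)/(\lambda T)$. For Gaussian components this is exactly the variance of ordinary Monte Carlo.

## 4 A Rate-Optimal Mixing Distribution

In (1), the single parameter $\lambda$ both tempers the target and sets the widths of the components. Theorem 1 suggests keeping $\lambda=1$ and setting the widths through the base measure.

Let $\sigma=T^{-1/(n+4)}$ and $\theta=(\mu,y)\in\mathbb R^{2n}$. Define
$$s(y)=\min\{\sigma,\ \sigma^2(1+|y|^2)^2\},\qquad q_\theta=\mathcal N(\mu,s(y)I),$$
$$\pi(d\theta)=s(y)^{-n/2}\varphi(y-\mu)\,d\mu\,dy,\qquad\lambda=1.$$
The factor $s^{-n/2}$ cancels the entropy of the component. Up to an additive constant,
$$\log\psi(\mu,y)=q_\theta[\log p]-\tfrac12|y-\mu|^2.\tag{5}$$
The auxiliary variable $y$ widens the components in the tails, where draws are scarce.

**Theorem 2 (Achievability).**

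*(a) For every regular $p$, rule (5) has $\mathrm{Err}_T(p)=O(T^{-4/(n+4)})$ as $T\to\infty$.*

*(b) Let $p_0$ be regular and fix $G$ and $\rho$. There is a constant $C$ such that, for every $\lambda>0$ and $T\ge1$, some Gibbs rule with that $\lambda$ has*
$$E_T\le C\big(\operatorname{dist}(\lambda,\mathbb N)^2+T^{-4/(n+4)}\big).$$
*Its components are finite averages of isotropic Gaussians, and single isotropic Gaussians when $\lambda=1$.*

## 5 Limits of the Bias/Variance Trade-Off for Finite $T$

### 5.1 Analytical results

The first lower bound places no condition on $p_0$ or on the component family.

**Theorem 3 (Bounded $\lambda$).** *Fix any density $p_0$, an integer $D\ge1$ and $0<\rho\le1/2$, and take $G=G_D$. There is $c>0$ such that every Gibbs rule with $\lambda\le D$ satisfies the following for all $T\ge1$.*

*(a) $B\ge c\operatorname{dist}(\lambda,\mathbb N)^2$.*

*(b) If $B\le c$, then $\mathrm{Var}_T(p_0)\ge c/(1+TB^{n/4})$.*

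*(c) $E_T\ge c\big(\operatorname{dist}(\lambda,\mathbb N)^2+T^{-4/(n+4)}\big)$.*

For unbounded $\lambda$ the component family matters, since ordinary VI is exact when the family contains every target. It is enough to assume that single components cannot approximate $p_0$.

**Theorem 4 (Arbitrary $\lambda$).** *Let $\mathcal Q$ be a set of densities whose weak closure does not contain $p_0$. There is a finite-dimensional space $G$ with the following property. For every $0<\rho\le1/2$ there is $c>0$ such that every Gibbs rule with components in $\mathcal Q$, with any base measure and any $\lambda>0$, satisfies*
$$E_T\ge c\,T^{-4/(n+4)}\qquad\text{for all }T\ge1.$$

A density that is a weak limit of Gaussians is itself Gaussian. Theorems 2–4 therefore give the exact orders.

**Corollary 1 (Optimal rates).** *Let $p_0$ be regular and $0<\rho\le1/2$.*

*(a) On $\mathcal P(G_D,\rho)$, the infimum of $E_T$ over Gibbs rules with a given $\lambda$ is of order $\operatorname{dist}(\lambda,\mathbb N)^2+T^{-4/(n+4)}$, uniformly in $0<\lambda\le D$ and $T\ge1$.*

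*(b) Suppose $p_0$ is not Gaussian. Let $\mathcal Q$ consist of all nondegenerate Gaussians, and let $G$ be the space constructed in Theorem 4. The infimum of $E_T$ over all Gaussian Gibbs rules is of order $T^{-4/(n+4)}$.*

Thus full covariance matrices give no better rate than isotropic ones.

### 5.2 Where the Fisher rule stands

**Proposition 1.** *In the setting of Corollary 1(b), rule (1) with diagonal Gaussian components has $E_T\ge c/(\log T)^2$ for all $\lambda>0$ and $T\ge2$, where $c>0$ does not depend on $\lambda$ or $T$.*

Near $\lambda=1$, this rule has worst-case bias at least of order $(\lambda-1)^2$. At the same time, a fixed fraction of its components are narrower than $e^{-1/(\lambda-1)}$. No schedule $\lambda=\lambda_T$ avoids both costs.

### 5.3 The barrier comes from the Gibbs form

One might suspect that Theorem 4 reflects targets that are hard for every random mixture. The next example rules this out.

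**Proposition 2.** *Let $p_0(x)\propto\varphi(x)(1+\alpha\cos x^{(1)})$ with $\alpha>0$ sufficiently small. There are $D$ and $\rho$ such that both statements below hold on $\mathcal P(G_D,\rho)$.*

*(a) The infimum of $E_T$ over Gaussian Gibbs rules is of order $T^{-4/(n+4)}$.*

*(b) Each target has a mixing distribution over the components $\mathcal N(\mu,I/2)$ with zero bias and $\mathrm{Err}_T\le C/T$, where $C$ does not depend on the target.*

## 6 Discussion

**Summary.** Near a regular non-Gaussian target, the method of Lange et al. can be improved from a worst-case rate no faster than $(\log T)^{-2}$ to $T^{-4/(n+4)}$ by changing its base measure. No base measure, covariance structure or schedule for $\lambda$ does better. Other component families do not help either, unless they can already approximate $p_0$ with one component and $\lambda$ is unbounded.

**Time and space complexity.** Rule (5) has $2n$ parameters, as does the diagonal version of (1), and it requires the same expectation $q_\theta[\log p]$. Its components can be drawn and processed one at a time. In the setting of Corollary 1(b), worst-case error $\delta$ takes $\Theta(\delta^{-(n+4)/4})$ components with the best Gaussian rule, and at least $\exp(c/\sqrt\delta)$ with (1).

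**Related work.** The closest papers are Domke (2017) and Lange et al. (2022), which introduce the rules studied here. Neither gives a rate in $T$, and we know of no earlier lower bound for this class of rules. Jaakkola and Jordan (1998) show that $T$ components improve on the best single component by at most $\log T$. Huix et al. (2024) prove an $O(\log T/T)$ bound in reverse KL for optimized mixtures, when the target is itself a Gaussian mixture satisfying an integrability condition. Petit-Talamon et al. (2025) extend that bound to unequal variances. Proposition 2(b) uses the same integrability quantity, and part (a) shows that Gibbs rules cannot exploit this structure.

The exponent $4/(n+4)$ is familiar from density estimation with nonnegative kernels (Rosenblatt, 1956). Devroye and Penrod (1984) prove a corresponding lower bound for kernel estimates on the line. Variable bandwidths are also classical (Abramson, 1982), and Theorem 2 adapts these ideas. Our lower bounds assume neither a kernel form nor an underlying sample from $p$. They derive that structure from (2). Derumigny and Schmidt-Hieber (2023) give general bias/variance lower bounds for statistical estimators by a different method.

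The integer phenomenon has precedents. Konarovskyi et al. (2019) use a Laplace functional to show that the Dean–Kawasaki equation is solvable only at integer parameters, and then only by empirical measures. Once (4) is known, Theorem 1 is an instance of the same principle. Excluding exponents through the sign of an expected determinant goes back to Shanbhag's (1988) treatment of Wishart distributions, and Lindsay (1989) uses moment determinants to count support points. The integration leading to (4) is thermodynamic integration (Gelman and Meng, 1998). Our contributions are the reduction from inference to (4), a stable form of the integer constraint, and its conversion into sharp error rates.

**Limitations and future work.** The bounds are worst-case over a neighborhood, and their constants depend on that neighborhood and on $n$. They concern equally weighted independent draws and ignore the cost of producing a draw. They do not cover methods that refit $\pi$ or $\lambda$ to each target. Nor do they cover approximations to mutual information that depend nonlinearly on $\psi$ beyond its entropy, such as the Bayesian Cramér–Rao variant suggested by Lange et al. Proposition 2 shows that leaving the Gibbs form can give a polynomial gain. Whether a comparably simple rule can realize that gain remains open.

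## A Proofs and Derivations

Positive constants $c,C$ may change from line to line. They may depend on $n,p_0,G,D,\rho$, but not on the rule, on $\lambda$ or on $T$.

Identity (3) follows from
$$\mathrm{KL}(q\|p_g)=\mathrm{KL}(q\|p_0)-q[\log(1+g)]+\log(1+p_0[g]).$$
The tilt in (3) is bounded above and below. Hence a rule is normalizable at every $p_g$ or at none, and in the lower bounds we may assume the former. The same boundedness justifies all differentiation under expectations below. Put
$$\eta=\sup_{p_g\in\mathcal P(G,\rho)}\|m_g-p_g\|_1\le\sqrt{2B},$$
where the inequality is Pinsker's. In the lower bounds, $\mathbb E$ without a subscript refers to $\theta\sim\psi_0$.

### A.1 The falling-factorial identity

In Sections A.1 and A.2, assume $G\supseteq G_D$ and $\lambda\le D$. Let $R(g)=A(g)-(1+p_0[g])^\lambda$.

**Lemma 1.** *If $g\in G$ and $\|g\|_\infty\le\rho$, then $|R(g)|\le(3/2)^D\lambda\eta$.*

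**Proof.** For $u\in[0,1]$,
$$\frac{d}{du}\log A(ug)=\lambda\,m_{ug}\Big[\frac g{1+ug}\Big],\qquad \frac d{du}\log(1+u\,p_0[g])=p_{ug}\Big[\frac g{1+ug}\Big].$$
Therefore
$$\log A(g)-\lambda\log(1+p_0[g])=\lambda\int_0^1(m_{ug}-p_{ug})\Big[\frac g{1+ug}\Big]\,du.\tag{A.1}$$
Since $|g/(1+ug)|\le1$, the right side has absolute value at most $\lambda\eta$. Both $A(g)$ and $(1+p_0[g])^\lambda$ are at most $(3/2)^D$, so the mean value theorem gives the claim. ∎

Fix a basis $(e_a)$ of $G_D$. Write $g_t=\sum_at_ae_a$ and $U=\{t:\|g_t\|_\infty<\rho\}$. The set $U$ is bounded and open.

**Lemma 2.** *For $1\le r\le D+1$ there are numbers $a_r,b_r\in[1/C,C]$, depending on the rule, such that*
$$\big|a_r\lambda^r\,\mathbb EV_r(q_\theta)-b_r(\lambda)_r\big|\le C\int_U|R(g_t)|\,dt\le C\lambda\eta.$$

**Proof.** In each coordinate of each argument, $H_r$ is a trigonometric polynomial of degree at most $r-1\le D$. So it has a finite expansion
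$$H_r(x_1,\dots,x_r)=\sum_\alpha c_\alpha\, e_{\alpha_1}(x_1)\cdots e_{\alpha_r}(x_r).$$
Define the operator $L_r=\sum_\alpha c_\alpha\,\partial_{t_{\alpha_1}}\cdots\partial_{t_{\alpha_r}}$. Since $p_0[g_t]$ is linear in $t$,
$$L_r(1+p_0[g_t])^\lambda=(\lambda)_r\,(1+p_0[g_t])^{\lambda-r}\,V_r(p_0).\tag{A.2}$$
Here $V_r(p_0)>0$, because $H_r>0$ almost everywhere and $p_0$ is a density.

Now fix $q$ and let $\Phi(t)=\lambda q[\log(1+g_t)]$. By Faà di Bruno's formula, $\partial_{t_{\alpha_1}}\cdots\partial_{t_{\alpha_r}}e^\Phi$ equals $e^\Phi$ times a sum over partitions of $\{1,\dots,r\}$. Each block $S$ of a partition contributes the factor
$$\lambda(-1)^{|S|-1}(|S|-1)!\ q\Big[\prod_{i\in S}\frac{e_{\alpha_i}}{1+g_t}\Big].$$
After summing against $c_\alpha$, the term of a partition is a weighted integral of $H_r$ in which the arguments in each block are equal. Since $H_r$ vanishes whenever two arguments agree, only the partition into singletons survives:
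$$L_re^\Phi=\lambda^re^\Phi\,q^{\otimes r}\Big[\frac{H_r}{\prod_i(1+g_t(x_i))}\Big].\tag{A.3}$$
For $t\in U$, this lies between $\lambda^rV_r(q)/C$ and $C\lambda^rV_r(q)$.

Fix a smooth probability density $\zeta$ with compact support in $U$. By (A.2) and (A.3),
$$\int\zeta(t)\,L_r[R(g_t)]\,dt=a_r\lambda^r\,\mathbb EV_r(q_\theta)-b_r(\lambda)_r$$
for some $a_r,b_r\in[1/C,C]$. Integration by parts turns the left side into $(-1)^r\int(L_r\zeta)(t)R(g_t)\,dt$. This gives the first inequality, and Lemma 1 gives the second. ∎

**Lemma 3.** *For every $k\ge2$ and $\gamma>0$ there is $C_{k,\gamma}$ such that every Gaussian $q$ satisfies $V_k(q)\le\gamma+C_{k,\gamma}V_{k+1}(q)$.*

**Proof.** Project the Gaussians to the torus and let $K$ be the weak closure of the result. Then $K$ is compact, and $V_k$ and $V_{k+1}$ are continuous on it. For each coordinate vector $e$ and integer $l\ge1$, the Fourier coefficients of a Gaussian satisfy
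$$|\hat\nu(le)|=|\hat\nu(e)|^{l^2}.\tag{A.4}$$
By continuity this holds for all $\nu\in K$.

Suppose $\nu\in K$ and $V_{k+1}(\nu)=0$. Then $\nu$ has finite support, so Dirichlet's simultaneous approximation theorem gives $\sup_{l\ge1}|\hat\nu(le)|=1$. By (A.4), $|\hat\nu(e)|=1$ for each $e$. Thus $\nu$ is a point mass, and $V_k(\nu)=0$.

It follows that $V_{k+1}$ is bounded away from zero on the compact set $\{\nu\in K:V_k(\nu)\ge\gamma\}$. Since $V_k\le1$, the claim follows. ∎

**Proof of Theorem 1.** Identity (A.1) holds for any $g$ with $\|g\|_\infty\le1/2$. For continuous $g$, the hypothesis and dominated convergence give $A_i(g)\to(1+p_0[g])^\lambda$.

Take an integer $D\ge\sup_i\lambda_i+2$ and $\rho=1/2$. By dominated convergence again, $\int_U|R_i(g_t)|\,dt\to0$. Lemma 2 and $V_r\ge0$ then imply $(\lambda)_r\ge0$ for $r\le D+1$. If $\lambda\notin\mathbb N$, this fails at $r=\lfloor\lambda\rfloor+2$. Hence $\lambda=k\in\mathbb N$.

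Taking $1+g=\exp(\sum_jt_jf_j)$ for small $t$ gives
$$\mathbb E\exp\Big(\lambda_i\sum_jt_jq_\theta[f_j]\Big)\to p_0\big[e^{\sum_jt_jf_j}\big]^k.$$
Convergence of moment generating functions near zero proves the stated convergence in distribution.

Finally, Lemma 2 gives $\liminf\mathbb EV_k>0$ and $\mathbb EV_{k+1}\to0$. For Gaussian components and $k\ge2$, this contradicts Lemma 3. ∎

### A.2 From small bias to large variance

Draw $\theta\sim\psi_0$, and then draw $x_1,x_2,\dots$ independently from $q_\theta$.

**Lemma 4.** *We have $\operatorname{dist}(\lambda,\mathbb N)\le C\eta$. There are also constants $\eta_0,\gamma,\kappa>0$ such that, if $\eta\le\eta_0$, the positive integer $k$ nearest to $\lambda$ satisfies*
$$|\lambda-k|\le\tfrac14,\qquad\mathbb EV_k\ge2\gamma,\qquad\mathbb EV_{k+1}\le C\eta,\tag{A.5}$$
*and $\Pr\big(d(x_1,x_2)\le C\sqrt\eta\big)\ge\kappa$.*

**Proof.** Suppose $\lambda\notin\mathbb N$, and let $r=\lfloor\lambda\rfloor+2\le D+1$. Then $(\lambda)_r<0$, and
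$$\frac{|(\lambda)_r|}{\lambda}=\prod_{j=1}^{\lfloor\lambda\rfloor+1}|\lambda-j|\ge\tfrac12\operatorname{dist}(\lambda,\mathbb N).$$
Lemma 2 and $V_r\ge0$ give the first claim.

For small $\eta$ it follows that $|\lambda-k|\le1/4$, with $1\le k\le D$. Then $(\lambda)_k\ge(3/4)^k$ and $|(\lambda)_{k+1}|\le C\eta$. Lemma 2 with $r=k$ and $r=k+1$ gives (A.5). Note that $\eta>0$, since $V_{k+1}$ is positive on densities.

Let $F$ be the event $H_k(x_1,\dots,x_k)\ge\gamma$. Since $H_k\le1$ and $\mathbb EH_k\ge2\gamma$, we have $\Pr(F)\ge\gamma$. On $F$, the first $k$ points are pairwise at distance at least $\sqrt\gamma$. So at most one of them is closer than $\sqrt\gamma/2$ to $x_{k+1}$. With $\Delta=\min_{i\le k}d(x_i,x_{k+1})$, this gives
$$H_{k+1}\ge\gamma(\gamma/4)^{k-1}\Delta^2\quad\text{on }F.$$
Hence $\mathbb E[\Delta^2\mathbf 1_F]\le C\eta$. By Markov's inequality, $\Pr(\Delta\le C\sqrt\eta)\ge\gamma/2$ for a larger $C$. Exchangeability and a union bound give the last claim with $\kappa=\gamma/(2D)$. ∎

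**Lemma 5.** *Let $W\in[0,1]$ have mean $w>0$, and let $\bar W$ be the average of $T$ independent copies. Then*
$$\mathbb E\Big[\bar W\log\frac{\bar W}w\Big]\ge\frac{\operatorname{Var}W}{3(1+Tw)}.$$

**Proof.** Put $S=T\bar W$ and $b=Tw$. For $y\ge0$,
$$y\log\frac yb-y+b=\int_0^\infty\frac{e^{-zy}-e^{-zb}+z(y-b)e^{-zb}}{z^2}\,dz.$$
Indeed, both sides and their first derivatives vanish at $y=b$, and both have second derivative $1/y$. The integrand is nonnegative. Taking expectations and keeping only $z\le1$ gives
$$\mathbb E\Big[S\log\frac Sb\Big]\ge\int_0^1\frac{e^{-zb}}{z^2}\Big[\big(\mathbb Ee^{-z(W-w)}\big)^T-1\Big]dz.$$
For $u\le1$ we have $e^{-u}\ge1-u+u^2/3$. So the bracket is at least $Tz^2\operatorname{Var}(W)/3$. Finally, $\int_0^1e^{-zb}dz\ge1/(1+b)$. Dividing by $T$ proves the claim. ∎

**Lemma 6.** *For each $\kappa>0$ there is $c_\kappa>0$, depending only on $\kappa,n,p_0$, with the following property. If $\eta\le c_\kappa$, $0<h\le c_\kappa$ and $\Pr(d(x_1,x_2)\le h)\ge\kappa$, then*
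$$\mathrm{Var}_T(p_0)\ge\frac{c_\kappa}{1+Th^n}.$$

**Proof.** Project all distributions to the torus. By data processing, this can only decrease the KL variance. Write $\bar m$ and $\bar p$ for the projected densities of $m_0$ and $p_0$.

Let $N=\lfloor1/(n^{3/2}h)\rfloor$, and divide the torus into cubes of side $\ell=2\pi/N$. For small $h$,
$$2\pi n^{3/2}h\le\ell\le4\pi n^{3/2}h.$$
If $d(x,x')\le h$, the two points differ by at most $\pi\sqrt n\,h$ in each circular coordinate. A uniformly shifted grid therefore separates them with probability at most $1/2$. So there is a shift for which $x_1$ and $x_2$ share a cube with probability at least $\kappa/2$. For each cube $I$ of this grid, put $W_I=q_\theta(I)$ and $w_I=\mathbb EW_I$. Then
$$\sum_I\mathbb EW_I^2\ge\kappa/2.$$

Choose $M$ with $\int(\bar p-M)_+\le\kappa/32$. If $\eta\le\kappa/32$, then $\int(\bar m-M)_+\le\kappa/16$. Call $I$ heavy if $w_I>2M\ell^n$, and light otherwise. A heavy cube satisfies $w_I\le2\int_I(\bar m-M)_+$, so
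$$\sum_{I\text{ heavy}}\mathbb EW_I^2\le\sum_{I\text{ heavy}}w_I\le\kappa/8.$$
For small $h$ we also have $\sum_{I\text{ light}}w_I^2\le2M\ell^n\le\kappa/8$. Hence $\sum_{I\text{ light}}\operatorname{Var}W_I\ge\kappa/4$.

By data processing and Lemma 5,
$$\mathrm{Var}_T(p_0)\ge\sum_{I:\,w_I>0}\mathbb E\Big[\bar W_I\log\frac{\bar W_I}{w_I}\Big]\ge\frac{\kappa}{12(1+2MT\ell^n)}.\qquad∎$$

**Proof of Theorem 3.** Part (a) follows from Lemma 4 and $\eta^2\le2B$.

For (b), apply Lemma 6 with $h=C\sqrt\eta$, as provided by Lemma 4, and note that $h^n\le CB^{n/4}$.

For (c), let $\delta=T^{-4/(n+4)}\le1$, and let $c$ be the constant in (b). If $B\ge\min(c,\delta)$, then $E_T\ge B\ge\min(c,1)\,\delta$. Otherwise $TB^{n/4}\le T\delta^{n/4}=1/\delta$, and (b) gives $E_T\ge c\delta/2$. Combining this with (a) and decreasing $c$ completes the proof. ∎

### A.3 Ruling out large $\lambda$

**Proof of Theorem 4.** Smooth compactly supported functions determine weak convergence to a probability measure. Since $p_0$ is outside the weak closure of $\mathcal Q$, finitely many such functions separate $p_0$ from $\mathcal Q$. After centering and scaling them, we obtain $f_1,\dots,f_J$ and $\varepsilon>0$ with
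$$|f_j|\le1,\qquad p_0[f_j]=0,\qquad\max_j|q[f_j]|\ge\varepsilon\quad\text{for all }q\in\mathcal Q.$$
Set
$$D=\lceil27J/\varepsilon^2\rceil,\qquad G=G_D+\operatorname{span}(f_1,\dots,f_J),\qquad\tau=\min(\rho,\varepsilon/4)/J.$$
We claim that
$$\eta\le\tau/2\quad\Longrightarrow\quad\lambda\le D.\tag{A.6}$$

Assume $\eta\le\tau/2$. For $t\in[-\tau,\tau]^J$, let $g=\sum_jt_jf_j$ and $\tilde f_j=f_j/(1+g)$. Then
$$|\tilde f_j|\le2,\qquad|\tilde f_j-f_j|\le\varepsilon/2,\qquad p_g[\tilde f_j]=0.$$
In particular $|m_g[\tilde f_j]|\le2\eta$. Differentiating (3) gives
$$\partial_{t_j}m_g[\tilde f_j]=\lambda\operatorname{Var}_{\psi_g}\big(q_\theta[\tilde f_j]\big)-m_g[\tilde f_j^{\,2}].$$
Average over the cube. The average of the left side is at most $4\eta/(2\tau)\le1$, and $m_g[\tilde f_j^{\,2}]\le4$. So the average variance is at most $5/\lambda$.

On the other hand, $\sum_jq[\tilde f_j]^2\ge\varepsilon^2/4$ for every $q\in\mathcal Q$ and every $t$ in the cube. Taking expectations under $\psi_g$ and averaging over $t$,
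$$\frac{\varepsilon^2}4\le\frac{5J}\lambda+4J\eta^2\le\frac{5J}\lambda+\frac{\varepsilon^2}{16}.$$
Thus $\lambda\le80J/(3\varepsilon^2)\le D$, which proves (A.6).

If $\lambda>D$, then $E_T\ge B\ge\eta^2/2\ge\tau^2/8$. If $\lambda\le D$, Theorem 3 applies because $G\supseteq G_D$. ∎

### A.4 The upper bound

**Proof of Theorem 2(a).** Define the joint density and its score in $x$ by
$$\tilde p(x,y)=p(x)\varphi(y-x),\qquad v(x,y)=\nabla\log p(x)+y-x.$$
Let $L$ bound the Hessians in $x$ of both $\log p$ and $\log\tilde p$. We take $T$ large, so that $\sigma$ is small. In this proof, the constants and the threshold on $T$ depend only on $n$, $L$, and bounds on $|\nabla\log p(0)|$ and on the moments of $p$.

*Step 1: pointwise bounds.* Under (5), draw $x$ from $q_\theta$. The unnormalized density of $(x,y)$ is
$$w(x,y)=\int q_\theta(x)\,\varphi(y-\mu)\,e^{q_\theta[\log p]}\,d\mu.$$
Write $s=s(y)$. Taylor's theorem gives $|q_\theta[\log p]-\log p(\mu)|\le nLs/2$ and
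$$\big|\log\tilde p(x+\sqrt s\,\xi,y)-\log\tilde p(x,y)-\sqrt s\,\xi\cdot v\big|\le Ls|\xi|^2/2.$$
Substitute $\mu=x+\sqrt s\,\xi$ with $\xi$ standard normal. For a lower bound use Jensen's inequality. For an upper bound use, with $Ls\le1/2$,
$$\mathbb E\,e^{\sqrt s\,\xi\cdot v+Ls|\xi|^2/2}=(1-Ls)^{-n/2}\exp\frac{s|v|^2}{2(1-Ls)}.$$
The result is
$$e^{-Cs}\le w/\tilde p\le e^{Cs+s|v|^2}.\tag{A.7}$$

*Step 2: bias.* For any $z\in\mathbb R^n$ we have $\tilde p(x+z,y)\ge\tilde p(x,y)e^{z\cdot v-L|z|^2/2}$. Integrating gives $\tilde p[e^{z\cdot v}]\le e^{L|z|^2/2}$. Averaging over $z\sim\mathcal N(0,I/(2L))$ then gives
$$\tilde p\big[e^{|v|^2/(4L)}\big]\le2^{n/2}.$$
By (A.7) and $s\le\sigma$, we have $|w/\tilde p-1|\le Cs(1+|v|^2)e^{\sigma|v|^2}$. Cauchy–Schwarz and $s\le\sigma^2(1+|y|^2)^2$ yield
$$\tilde p\big[(w/\tilde p-1)^2\big]\le C\,\tilde p[s^4]^{1/2}\le C\sigma^4.$$
So $Z=\iint w=1+O(\sigma^2)$, the rule is normalizable, and $\chi^2(w/Z\,\|\,\tilde p)\le C\sigma^4$. Integrating out $y$,
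$$\mathrm{KL}(m\|p)\le\chi^2(m\|p)\le C\sigma^4.$$
By Cauchy–Schwarz, each moment of $m$ is therefore bounded uniformly in $T$. Also $m\ge cp$ by (A.7).

*Step 3: variance.* Let $Q(x)=\mathbb E_\psi\,q_\theta(x)^2$. A nonnegative variable $Y$ with mean one satisfies $\mathbb E[Y\log Y]\le\log\mathbb EY^2$. Applying this to $Y=m_T(x)/m(x)$ gives
$$\mathrm{Var}_T(p)\le\int m\log\Big(1+\frac Q{Tm^2}\Big)dx.\tag{A.8}$$
Since $q_\theta\le s^{-n/2}$, we have $Q(x)\le Z^{-1}\int s(y)^{-n/2}w(x,y)\,dy$.

First consider $|x|\le\sigma^{-1/2}$. There $\sigma|\nabla\log p(x)|^2\le C$, so $s|v|^2\le C+|y-x|^2/4$. By (A.7), $w\le Cp(x)e^{-|y-x|^2/4}$. Use $\log(1+u)\le u$, $m\ge cp$, and
$$s(y)^{-n/2}\le\sigma^{-n/2}+\sigma^{-n}(1+|y|^2)^{-n}.$$
This region then contributes at most
$$\frac CT\int_{|x|\le\sigma^{-1/2}}\int\big(\sigma^{-n/2}+\sigma^{-n}(1+|y|^2)^{-n}\big)e^{-|y-x|^2/4}\,dy\,dx\le\frac C{T\sigma^n}=C\sigma^4.$$

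Now consider $|x|>\sigma^{-1/2}$. Since $s\ge\sigma^2$, we have $Q\le\sigma^{-n}m\le Tm$. The integrand in (A.8) is thus at most $m\log(1+1/m)\le\sqrt m$. By Cauchy–Schwarz, this region contributes at most
$$m\big[|x|^{n+16}\big]^{1/2}\Big(\int_{|x|>\sigma^{-1/2}}|x|^{-n-16}dx\Big)^{1/2}\le C\sigma^4.$$
Hence $\mathrm{Err}_T(p)\le C\sigma^4=CT^{-4/(n+4)}$. The bound remains valid if more than $T$ components are drawn from the same rule. ∎

**Proof of Theorem 2(b).** All targets in $\mathcal P(G,\rho)$ are regular with uniform bounds, and they satisfy $|\log p|\le C(1+|x|^2)$. The rule whose only component is $\varphi$ therefore has bounded error. This handles bounded $T$, and also the case $\operatorname{dist}(\lambda,\mathbb N)>1/4$.

Otherwise, choose $k\in\mathbb N$ with $|\lambda-k|\le1/4$, and put $\beta=\lambda/k\in[3/4,5/4]$. Use the components $\bar q=k^{-1}\sum_{i=1}^kq_{\theta_i}$, with $q_{\theta_i}$ as in Section 4, and the base measure
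$$e^{-\lambda\mathcal H[\bar q]}\prod_{i=1}^k\varphi(y_i-\mu_i)\,d\mu_i\,dy_i.$$
The mixing density is proportional to $\prod_i\varphi(y_i-\mu_i)e^{\beta q_{\theta_i}[\log p]}$. So $m_T$ is an average of $kT$ independent components drawn by rule (5) for the tempered target $p^{(\beta)}\propto p^\beta$.

The density $p$ is bounded, since the Hessian bound gives
$$1=\int p(x+z)\,dz\ge p(x)(2\pi/L)^{n/2}.$$
Hence $p^b\le C\sqrt p$ for $b\in[1/2,3/2]$. By Cauchy–Schwarz, $\sqrt p$ integrates every polynomial. The lower bound on $\log p$ gives $\int p^b\ge c$. So the densities $p^{(b)}$ are regular with uniform bounds, and part (a) gives
$$\mathbb E\,\mathrm{KL}(m_T\|p^{(\beta)})\le CT^{-4/(n+4)}.$$

Let $F(b)=\log\int p^b$. On $[1/2,3/2]$ we have $F''(b)=\operatorname{Var}_{p^{(b)}}(\log p)\le C$. Apply the Donsker–Varadhan inequality $\nu[f]\le\mathrm{KL}(\nu\|p^{(\beta)})+\log p^{(\beta)}[e^f]$ with $f=\log(p^{(\beta)}/p)$. This gives
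$$\mathrm{KL}(m_T\|p)\le2\,\mathrm{KL}(m_T\|p^{(\beta)})+F(2\beta-1)-2F(\beta)+F(1).$$
The last three terms sum to at most $C(\beta-1)^2\le C(\lambda-k)^2$. Taking expectations completes the proof. ∎

### A.5 The two comparisons

**Proof of Proposition 1.** We may assume that $E_T$, and hence $\eta$, is below a sufficiently small constant. Then (A.6) gives $\lambda\le D$, so Lemma 4 applies. If $k\ge2$, then (A.5) and Lemma 3 give $2\gamma\le\gamma+C\eta$, which is false for small $\eta$. Hence $k=1$, and
$$|\lambda-1|\le C\eta,\qquad\mathbb EV_2\le C\eta.\tag{A.9}$$

Let $\sigma_1,\dots,\sigma_n$ be the standard deviations of a component. In the coordinates $(\mu,\log\sigma_1,\dots,\log\sigma_n)$, we have $|\mathcal F|^{1/2}\propto\prod_j\sigma_j^{-1}$. So (1) becomes
$$\psi_0(d\theta)\propto e^{\lambda q_\theta[\log p_0]}\,d\mu\prod_j\sigma_j^{\lambda-2}\,d\sigma_j.$$
On any set $S=\{|\mu|\le M,\ \max_j\sigma_j\le1\}$, the exponential factor is bounded above and below by positive constants. Normalizability therefore requires $\lambda>1$.

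A direct calculation gives
$$V_2(q_\theta)=\frac1{2n}\sum_j\big(1-e^{-\sigma_j^2}\big).$$
By (A.9) and Markov's inequality, $\psi_0(\max_j\sigma_j>1)\le1/4$. Every Gaussian puts mass at least $1/2$ on $\{|x|\ge|\mu|\}$. So, for a large fixed $M$,
$$\psi_0(|\mu|>M)\le2\big(p_0(|x|>M)+\eta\big)\le1/4.$$
Thus $\psi_0(S)\ge1/2$.

Put $h=e^{-1/(\lambda-1)}$, which is small by (A.9). Integrating the density of $\psi_0$ over $S$ gives
$$\psi_0\big(\max_j\sigma_j\le h\ \big|\ S\big)\ge c\,h^{n(\lambda-1)}=c\,e^{-n}.$$
When $\max_j\sigma_j\le h$, we have $V_2(q_\theta)\le h^2/2$. Two draws from such a component are within distance $h$ with probability at least $1/2$. Lemma 6 now gives $E_T\ge c_1/(1+Th^n)$ for a constant $c_1>0$.

If $E_T\ge c_1/2$, we are done. Otherwise $Th^n>1$, that is, $\lambda-1>n/\log T$. Then (A.9) gives $E_T\ge\eta^2/2\ge c/(\log T)^2$. ∎

**Proof of Proposition 2.** Let $b=\alpha e^{-1/2}$. The characteristic function of the first coordinate under $p_0$ is
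$$\hat p_0(\omega)=e^{-\omega^2/2}\,\frac{1+b\cosh\omega}{1+b}.$$
The quantity $\log\hat p_0(2)-4\log\hat p_0(1)$ vanishes at $b=0$, and its derivative in $b$ there is $2(\cosh1-1)^2>0$. So for small $\alpha\le1/4$, the density $p_0$ violates (A.4) with $l=2$.

That identity defines a closed set containing the first two Fourier coefficients of every Gaussian. In the proof of Theorem 4 we may therefore take the separating functions to be $\cos x^{(1)}$, $\sin x^{(1)}$, $\cos2x^{(1)}$ and $\sin2x^{(1)}$, centered and halved. Then $G=G_D$. Since $p_0$ is regular, Corollary 1(b) gives (a) for every $\rho$.

For (b), write a target as $p(x)=\varphi(x)\sum_\omega c_\omega e^{i\omega\cdot x}$, with frequencies in $\{-D-1,\dots,D+1\}^n$. Define the real function
$$u(\mu)=\sum_\omega c_\omega\,e^{|\omega|^2/2}e^{2i\omega\cdot\mu},$$
and set $\psi(\mu)=u(\mu)\,\mathcal N(\mu;0,I/2)$. At $p=p_0$, the function $u$ is a positive multiple of $1+\alpha e^{1/2}\cos2\mu^{(1)}$, which is bounded away from zero. The coefficients $c_\omega$ depend continuously on $g$. So for small $\rho$ we have $0<u\le C$ for all targets.

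Next use the identity
$$\mathcal N(\mu;0,I/2)\,\mathcal N(x;\mu,I/2)=\varphi(x)\,\mathcal N(\mu;x/2,I/4).$$
Under $\mathcal N(x/2,I/4)$, the mean of $e^{2i\omega\cdot\mu}$ is $e^{i\omega\cdot x-|\omega|^2/2}$. Therefore $\int\mathcal N(x;\mu,I/2)\,\psi(\mu)\,d\mu=p(x)$. In particular, $\psi$ is a probability density and the bias is zero.

Finally, $p\ge c\varphi$ and $\mathrm{KL}\le\chi^2$, so
$$\mathrm{Err}_T(p)\le\frac1T\int\frac{\mathbb E_\psi\,\mathcal N(x;\mu,I/2)^2}{p(x)}\,dx\le\frac CT\iint\mathcal N(\mu;x/2,I/4)\,\mathcal N(x;\mu,I/2)\,d\mu\,dx=\frac{2^nC}T.\qquad∎$$
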